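\documentclass{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\cond}{\operatorname{cond}}

\title{Safeguarded momentum accelerates LOPCG from distant initial iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

We study the single vector locally optimal preconditioned conjugate gradient eigensolver (LOPCG) with a safeguard: its implicit heavy-ball parameter is restricted to $[0,\beta]$, and its step size to nonnegative values. Consider any symmetric definite pencil, any symmetric positive definite preconditioner, and any initial iterate whose Rayleigh quotient is below the second distinct eigenvalue. Set $\beta=((\sqrt{\hat\kappa}-1)/(\sqrt{\hat\kappa}+1))^2$, where $\hat\kappa\ge34$ exceeds the effective condition number. We prove that the eigenvalue error decays like $\beta^k$, the conjugate gradient rate for $\hat\kappa$, after a delay of order $\chi\sqrt{\hat\kappa}$ up to logarithms. Without preconditioning, $\chi$ is at most the condition number of the mass matrix. For the standard eigenvalue problem without preconditioning, we remove the assumption on the initial Rayleigh quotient. There the parameter-free choice $\beta=1$ reduces the error to $\varepsilon$ times the width of the spectrum in $O(\varepsilon^{-1/2}\log(2/(\varepsilon\cos\theta_0)))$ steps, where $\theta_0<\pi/2$ is the initial angle to the lowest eigenspace. All results are for exact arithmetic.

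\section{Introduction}

Let $A,B\in\mathbb R^{n\times n}$ be symmetric, with $B$ positive definite. We seek the smallest eigenvalue $\lambda_1$ of $Ax=\lambda Bx$ and a corresponding eigenvector, using only products with $A$, $B$, and a symmetric positive definite preconditioner $T$. We allow $\lambda_1$ to be multiple, and write $\lambda_2$ for the next distinct eigenvalue.

One of the most widely used methods for this problem is Knyazev's LOPCG \cite{Knyazev}. Its convergence from every initial iterate with Rayleigh quotient below $\lambda_2$ follows from the theory of preconditioned gradient methods \cite{KN}. That theory gives an iteration count proportional to a condition number $\kappa$. The rate anticipated in \cite[(5.5)]{Knyazev} is instead that of conjugate gradients, which multiplies the eigenvalue error by about $1-4/\sqrt\kappa$ per step.

Recent works obtain square-root rates by designing new methods. The preconditioned solvers RAP \cite{RAP} and EPIC \cite{EPIC} have factors of about $1-1/(2\sqrt\kappa)$ and $1-1/\sqrt\kappa$, and \cite{AVV} gives an accelerated block method for the standard problem. These three results require an initial iterate close to the solution, as well as spectral parameters. For the standard problem, the Lanczos method has an accelerated bound from a random start \cite{KW}, but it must store or regenerate its basis to produce the eigenvector. The power method with momentum \cite{DeSa} needs an estimate of the second eigenvalue, which \cite{APZ} updates dynamically. The parameter-free gradient method of \cite{LDW} has a global rate, but an unaccelerated one.

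Our starting point is an experiment of Baker and Pollock \cite[Section 2.3]{BP}. They view LOPCG as Polyak's heavy-ball method \cite{Polyak}, recover the momentum parameter that Rayleigh-Ritz implicitly selects, and find that its magnitude oscillates between about $0.6$ and $1.2$. A fixed parameter slightly below one was less sensitive to the initial iterate, and it beat LOPCG when that iterate was nearly orthogonal to the eigenvector. For their extrapolated Krylov methods they also propose an upper bound $\beta_{max}$ on the parameter. Their convergence theorem gives no rate. This raises the question of whether bounding the momentum can guarantee acceleration far from the solution.

We show that it can, if the bound is placed on the implicit parameter of LOPCG itself. The resulting method is monotone, and has the same search subspace and the same matrix-vector products as LOPCG. We prove two results.

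\begin{itemize}
\item For any pencil and preconditioner as above, the bound $\beta$ is also a guaranteed convergence factor, provided $\beta\in[1/2,1)$ exceeds $((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$. This holds, after an explicit delay, from \emph{every} iterate with Rayleigh quotient below $\lambda_2$, whatever momentum the earlier steps have left behind (Theorem \ref{thm:pencil}).
\item For $B=T=I$, the choice $\beta=1$ has a gap-free bound of Lanczos type from \emph{every} initial iterate that is not orthogonal to the lowest eigenspace (Theorem \ref{thm:global}). In this case the method uses no spectral information and never restarts.
\end{itemize}

Section 2 reviews the methods involved and defines the condition numbers. Section 3 presents the safeguarded method and the energy inequality on which both proofs rest. Section 4 treats general pencils, and section 5 treats arbitrary initial iterates for the standard problem.

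\section{Background}

The eigenvalue $\lambda_1$ is the minimum of the Rayleigh quotient $\rho(x)=x^TAx/x^TBx$. For an iterate $x_k$ we write $\rho_k=\rho(x_k)$ and $r_k=(A-\rho_kB)x_k$.

\subsection{Inverse-free Krylov subspace method and LOPCG}

The inverse-free method of Golub and Ye \cite{GY} minimizes $\rho$ over a Krylov subspace of $A-\rho_kB$ generated by $x_k$. With Krylov degree one, and with the previous iterate added as in \cite{QY}, it is LOPCG with $T=I$. In general LOPCG minimizes $\rho$ over $\operatorname{span}\{x_k,x_k-x_{k-1},Tr_k\}$. When the coefficient of $x_k$ in the Ritz vector is nonzero, we can scale it to one and obtain the heavy-ball step
\begin{equation}\label{eq:hb}
x_{k+1}=x_k+t_k(x_k-x_{k-1})-\tau_kTr_k
\end{equation}
with locally optimal $t_k$ and $\tau_k$. This two-parameter search is the memory gradient method of \cite{MC}. Even on a quadratic function, conjugate gradients is sensitive to the momentum it starts with: a wrong first direction generally destroys finite termination \cite{Powell}. For an eigensolver, that direction is whatever the nonlinear phase of the iteration produces.

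\subsection{Condition numbers}

The effective condition number $\kappa$ is the ratio of the largest to the smallest positive eigenvalue of $T(A-\lambda_1B)$. We also use
\[
\chi=\frac{\lambda_{\max}(TB)}{\lambda_{\min}(TM)}\ge1,\qquad M=B+\frac{A-\lambda_1B}{\lambda_2-\lambda_1}.
\]
Since $M\succeq B$, we have $\chi\le\cond(TB)$, where $\cond$ is the ratio of extreme eigenvalues. If $A$ is positive definite, then $B\preceq A/\lambda_1$ and $M\succeq A/\max(\lambda_1,\lambda_2-\lambda_1)$, so also
\[
\chi\le\cond(TA)\max\Big(1,\frac{\lambda_2-\lambda_1}{\lambda_1}\Big).
\]
Thus a small gap makes $\kappa$ large but does not make $\chi$ large. For $B=T=I$ we have $\chi=1$ and $\kappa=(\lambda_{\max}-\lambda_1)/(\lambda_2-\lambda_1)$, where $\lambda_{\max}$ is the largest eigenvalue of $A$.

\section{Acceleration}

\subsection{Applying a safeguard to the single vector method}

Algorithm \ref{alg} chooses the parameters in \eqref{eq:hb} optimally subject to $0\le t_k\le\beta$ and $\tau_k\ge0$.

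\begin{algorithm}[h!]
\caption{Safeguarded LOPCG.}\label{alg}
\textbf{Input:} Symmetric $A$, S.P.D. $B$ and $T$, $x_0\ne0$, and $\beta\in[1/2,1]$.
\begin{algorithmic}[1]
\State $d_0=0$
\For{$k=0,1,2,\dots$, while $r_k\ne0$}
\State Minimize $\rho(x_k+td_k-\tau Tr_k)$ over $(t,\tau)\in[0,\beta]\times[0,\infty)$
\If{a minimizer $(t_k,\tau_k)$ exists} \Comment{regular step}
\State $d_{k+1}=t_kd_k-\tau_kTr_k$, \enskip $x_{k+1}=x_k+d_{k+1}$
\Else \Comment{singular step, $\tau=\infty$}
\State $x_{k+1}=Tr_k$, \enskip $d_{k+1}=0$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Line 3 involves only the $3\times3$ projected matrices that LOPCG already forms. If the LOPCG parameters satisfy the constraints, they solve it. On each of the three edges of the region, the problem reduces to a $2\times2$ eigenvalue problem and a comparison with the endpoints. The edge $t=0$ corresponds to steepest descent, and the edge $t=\beta$ to the fixed $\beta$ subspace of \cite{BP}.

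The vectors $x_k$ and $d_k$ may be rescaled by a \emph{common} factor at any time. Successive iterates are not normalized separately, since that would change the meaning of $t_k$. Ties in line 3 may be broken arbitrarily. If the algorithm stops, we regard $\rho_k$ as constant from then on.

\subsection{Analysis of the momentum term}

\noindent{\bf Normalization.} The algorithm is unaffected by shifting $A$ by a multiple of $B$ and by multiplying $A$ or $B$ by a positive number. The substitution $x\mapsto T^{-1/2}x$ reduces it to $T=I$. None of this changes $\kappa$ or $\chi$. In all lemmas and proofs we therefore assume
\[
T=I,\qquad\lambda_1=0,\qquad\|B\|=1,\qquad\max(\|A\|,G)=1,\qquad\text{where }G=\lambda_2.
\]
Unmarked norms are Euclidean. The letter $C$ denotes an absolute constant, and $y\lesssim z$ means $y\le Cz$.

\medskip\noindent{\bf Notation.} We omit the index $k$, and use subscripts $-$ and $+$ for $k-1$ and $k+1$. Let $\gamma=1/\beta-1\in[0,1]$ and
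\begin{gather*}
\phi=x^TBx,\qquad a=x^Td,\qquad p=-r^Td,\qquad\omega=\|d\|/\|x\|,\\
\Delta=\rho-\rho_+,\qquad D=\rho_--\rho_+,\qquad w=\tau r,\qquad R=\tau\|r\|^2,\qquad q=-r^Td_+.
\end{gather*}
We use $r^Tx=0$ throughout.

\begin{lemma}\label{lem:basic}
At every step $p\ge0$, $a\ge0$, $\omega\le1$, and $\Delta>0$. At a regular step, with $h=-r_+^Td$,
\begin{gather}
r_+^Tr\le0,\qquad r_+^Tw=0,\qquad p_+=\beta\max(h,0),\qquad p_+=0\ \text{ if }t<\beta,\label{eq:kkt}\\
q=tp+R,\qquad p_++q=\Delta\,x^TBx_+,\label{eq:pq}\\
\|d_+\|^2=t^2\|d\|^2+\tau(2tp+R),\qquad x^Tx_+=\|x\|^2+ta,\qquad\|x_+\|^2\ge\|x\|^2+\|d_+\|^2,\label{eq:norms}\\
\omega_+\le t\omega+\frac{\|w\|}{\|x_+\|},\qquad\frac{\|w\|}{\|x_+\|}\le\frac{\Delta\sqrt\phi}{\|r\|}.\label{eq:omega}
\end{gather}
At a singular step, $\Delta\ge\|r\|/\sqrt\phi$. If $B=I$, there are no singular steps.
\end{lemma}

\begin{proof}
We argue by induction. The claims $p\ge0$, $a\ge0$, $\omega\le1$ hold when $d=0$. Since $x^T(x+td-\tau r)=\|x\|^2+ta>0$, all trial vectors are nonzero. The gradient of $\rho$ at $x$ is $2r/\phi$, so $\Delta>0$.

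At a regular step, optimality in $\tau$ gives $r_+^Tr\le0$, with equality if $\tau>0$. Optimality in $t$ gives $h\ge0$ if $t>0$, and $h\le0$ if $t<\beta$. As $p_+=th$, we obtain \eqref{eq:kkt}. For \eqref{eq:pq}, use $d_+=td-w$, $p_+=r_+^Tx$, and $q=-r^Tx_+$. Expanding $d_+=td-w$ and using $x^Td_+=ta$ gives \eqref{eq:norms}, and hence $a_+\ge0$, $\omega_+\le1$, and the first bound in \eqref{eq:omega}. The second follows from $\|w\|\|r\|=R\le q\le\Delta\sqrt\phi\,\|x_+\|$.

If there is no minimizer, the infimum is the limit $\rho(r)=\rho_+$ as $\tau\to\infty$. Then $(x-\tau r)^T(A-\rho_+B)(x-\tau r)$ is affine in $\tau$ and nonnegative for $\tau\ge0$. Therefore
\[
0\ge r^T(A-\rho_+B)x=\|r\|^2+\Delta\,r^TBx.
\]
This implies $\Delta\ge\|r\|/\sqrt\phi$, and it is impossible for $B=I$.
\end{proof}

We measure the momentum by two energies,
\[
F=d^T(A-\rho B)d-\gamma p,\qquad E=d^TA(d+\gamma x).
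\]
The second is of the type used for the heavy-ball method with fixed parameters on quadratics; see \cite{Orvieto}. The key point here is that neither contains the step size. The next lemma shows that, apart from nonlinear terms, a step multiplies each of them by at most $t_k$, whatever $\tau_k$ is. The safeguard $t_k\le\beta$ then forces them to decay.

\begin{lemma}\label{lem:energy}
If steps $k-1$ and $k$ are regular, then
\begin{align}
F_+&\le tF-(1-t/\beta)p+D\,x_-^TBw+\Delta\big(t\,d^TBd+(1-t)x^TBd\big),\label{eq:F}\\
E_+&\le tE+(1-t/\beta)(\Delta\,x^TBd-p)+w^TB\Big(Dx_--\rho_+\gamma x-\frac{\rho_+}{\beta}(d_++td)\Big).\label{eq:E}
\end{align}
If $t<\beta$, then $F_+=\Delta\phi$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:dr}
r-r_-=(A-\rho B)d+\Delta_-Bx_-,\qquad r_+-r=(A-\rho B)d_++\Delta Bx_+.
\end{equation}
Multiplying the first identity by $d^T$, and doing the same one step later, gives
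\begin{equation}\label{eq:Fq}
F=q_--p/\beta-\Delta_-x_-^TBd,\qquad F_+=q-p_+/\beta-\Delta\,x^TBd_+.
\end{equation}
If $t<\beta$, then $F_+=\Delta\phi$ by \eqref{eq:kkt} and \eqref{eq:pq}. Next we compute $d^T(A-\rho B)d_+$ from each identity in \eqref{eq:dr}:
\[
p-h-\Delta\,d^TBx_+=-q+tq_-+\tau r_-^Tr-\Delta_-x_-^TBd_+.
\]
Since $r_-^Tr\le0$ and $p_+/\beta\ge h$, combining this with \eqref{eq:Fq} yields
\[
F_+\le tF-(1-t/\beta)p+\Delta_-x_-^TBw+\Delta\,(d^TBx_+-x^TBd_+).
\]
The last parenthesis equals $x_-^TBw+t\,d^TBd+(1-t)x^TBd$, which proves \eqref{eq:F}.

Let $Y=d^TBd+\gamma x^TBd$, so that $E=F+\rho Y$. Because $Y_+=d_+^TBd_+/\beta+\gamma x^TBd_+$ and $t^2/\beta\le t$,
\[
Y_+\le tY-w^TB\big(\gamma x+(d_++td)/\beta\big).
\]
Add $\rho_+$ times this inequality to \eqref{eq:F}, and use $\rho_+=\rho-\Delta$ and $1-t-t\gamma=1-t/\beta$. This gives \eqref{eq:E}.
\end{proof}

Consecutive residuals never form an acute angle. As a result, the energy controls the residual.

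\begin{lemma}\label{lem:res}
Let steps $k-1$ and $k$ be regular, let $\rho_-\le f\le1$, and let $W\ge\max(F,0)+f\|d\|^2$. Suppose $D|r^TBx|\le\|r\|^2/2$, which always holds for $B=I$. Then $U=d^TAd+f\|d\|^2$ satisfies
\[
\|r\|^2\le8U,\qquad R\le8(1+f\tau)U,\qquad U\le2W+\gamma p,\qquad U\le(4+8\gamma^2/f)W.
\]
\end{lemma}

\begin{proof}
Let $\|z\|_*^2=z^TAz+f\|z\|^2\le2\|z\|^2$. For $0\le\lambda\le f$ we have $|y^T(A-\lambda B)z|\le\|y\|_*\|z\|_*$. From $r^Tr_-\le0$ and $r-r_-=(A-\rho_-B)d+\Delta_-Bx$ we get
\[
\tfrac12\|r\|^2\le r^T(A-\rho_-B)d\le\|r\|_*\sqrt U.
\]
Hence $\|r\|^2\le8U$ and $R\le2\|w\|_*\sqrt U$. From $w^Tr_+=0$ and $r_+-r=(A-\rho_+B)(td-w)+\Delta Bx$ we get $w^T(A-\rho_+B)w\le\frac32R+\|w\|_*\sqrt U$. As $f\|w\|^2=f\tau R$,
\[
\|w\|_*^2\le(\tfrac32+2f\tau)R+\|w\|_*\sqrt U\le4(1+f\tau)\|w\|_*\sqrt U,
\]
which gives the bound on $R$. Finally, $U\le F+\gamma p+2f\|d\|^2\le2W+\gamma p$, and $\gamma p\le\gamma\sqrt{8UW/f}\le U/2+4\gamma^2W/f$.
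\end{proof}

\section{Analysis of convergence for general pencils}

\begin{theorem}\label{thm:pencil}
Let $A$ be symmetric and let $B$ and $T$ be symmetric positive definite. Choose $\hat\kappa>\kappa$ with $\hat\kappa\ge34$, and run Algorithm \ref{alg} with
\[
\beta=\left(\frac{\sqrt{\hat\kappa}-1}{\sqrt{\hat\kappa}+1}\right)^2.
\]
Suppose $\rho_j<\lambda_2$ for some $j\ge0$, and set $\delta=(\lambda_2-\rho_j)/(\lambda_2-\lambda_1)$ and $\eta=1-\kappa/\hat\kappa$. Then for all $k\ge0$,
\[
\rho_{j+k}-\lambda_1\le(\lambda_2-\lambda_1)\,\beta^{\,k-k_0},\qquad k_0=C\chi\sqrt{\hat\kappa}\,\log^2\frac{2\chi\kappa}{\eta\delta},
\]
where $C$ is an absolute constant.
\end{theorem}

Thus $k_0+\frac14\sqrt{\hat\kappa}\log(1/\varepsilon)$ steps suffice for an error of $\varepsilon(\lambda_2-\lambda_1)$. The delay depends only logarithmically on how close $\rho_j$ is to $\lambda_2$ and on how close $\hat\kappa$ is to $\kappa$. It is linear in $\chi$, so the theorem is most informative when $\chi$ is moderate. This is the case for a well-conditioned mass matrix with $T=I$, and for clustered eigenvalues with a spectrally equivalent preconditioner.

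In this section $\beta$ is as in the theorem. The condition $\hat\kappa\ge34$ gives $\beta\ge1/2$ and $4\le\gamma\sqrt{\hat\kappa}\le6$. We also have $\log(1/\beta)\ge\gamma/2$. We begin with a residual bound of Temple type.

\begin{lemma}\label{lem:temple}
Let $\mu$ be the smallest positive eigenvalue of $A$. Then $G\ge1/\kappa$ and $\mu\ge G/(2\chi)$. If $\rho<G$, then
\[
\|x\|^2\le2\chi\phi,\qquad\|r\|^2\ge\frac{\rho(G-\rho)}{3\chi}\,\phi.
\]
\end{lemma}

\begin{proof}
Since $B\preceq I$, the minimax principle gives $\mu\le G$. Either $\|A\|=1$ or $G=1$, so $G\ge1/\kappa$. By the definition of $\chi$, every vector $y$ satisfies $\|y\|^2\le\chi(y^TBy+y^TAy/G)$, which gives $\|x\|^2\le2\chi\phi$.

Write a vector as $y=y^\circ+z$, with $y^\circ\in\ker A$ and $z$ $B$-orthogonal to $\ker A$. Then $z^TBz\le y^TAy/G$, so $\|z\|^2\le2\chi\,y^TAy/G$. If $y\perp\ker A$, then $\|y\|\le\|z\|$, which proves $\mu\ge G/(2\chi)$.

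Now take $y=x$ with $\rho>0$, and let $\phi^\circ=(x^\circ)^TBx^\circ\ge(1-\rho/G)\phi$. We have $r^Tz=-r^Tx^\circ=\rho\phi^\circ$ and $\|x^\circ\|^2\le\chi\phi^\circ$. The Cauchy-Schwarz inequality with $z$ and with $x^\circ$ gives
\[
2\|r\|^2\ge\frac{\rho(G-\rho)^2}{\chi G}\,\phi,\qquad\|r\|^2\ge\frac{\rho^2(G-\rho)}{\chi G}\,\phi.
\]
Adding these finishes the proof.
\end{proof}

The nonlinear terms in \eqref{eq:F} are all proportional to the decrease in $\rho$. If $\rho$ stalls, the energy must therefore decay, and the residual with it. The next lemma makes this precise.

\begin{lemma}\label{lem:progress}
Let $0<\nu\le G/\sqrt\chi$ and $c=1/100$. Suppose that $\rho_i<G$, that $\|r_k\|^2\ge\nu^2\phi_k$ for $i\le k\le l$, and that $\rho_i-\rho_{l+1}\le c\nu^2/G$. Then $l-i\lesssim\gamma^{-1}\log(2\chi/\nu)$.
\end{lemma}

\begin{proof}
Let $\vartheta_k=G\Delta_k/\nu^2$. Then $\sum_{k=i}^l\vartheta_k\le c$ and $\Delta/G\le\Delta/\nu\le\vartheta/\sqrt\chi$. By Lemma \ref{lem:basic}, steps $i,\dots,l$ are regular and $\omega_+\le t\omega+\vartheta/\sqrt\chi$.

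Let $i_1$ be the first index with $\beta^{i_1-i}\le c/\sqrt\chi$. Then $i_1-i\lesssim\gamma^{-1}\log(2\chi)$, and we may assume $i_1\le l$. For $i_1\le k\le l+1$ we have $\omega_k\le2c/\sqrt\chi$, hence $\|d_k\|\le3c\sqrt{\phi_k}$ by Lemma \ref{lem:temple}. Summing the recurrence for $\omega$ shows that
\[
u_k=\sqrt{2\chi}\,(1-t_k)\omega_k\qquad\text{satisfies}\qquad\sum_{k=i_1}^lu_k\le5c.
\]

Fix $k$ with $i_1\le k\le l$, and let $W=\max(F,0)+G\|d\|^2$. The bound on $\|d\|$ and $\|d_+\|$ gives $\phi_\pm\le2\phi$. So \eqref{eq:pq} gives $R\le q\le2\Delta\phi$, and $G\tau=GR/\|r\|^2\le2\vartheta$. Also $D|r^TBx|\le(D/\nu)\|r\|^2\le\|r\|^2/2$ and $\gamma^2\le36/\kappa\le36G$. Lemma \ref{lem:res} with $f=G$ now gives
\[
\|r\|^2+R\lesssim W.
\]
The terms of \eqref{eq:F} and \eqref{eq:norms} are then bounded as follows:
\begin{gather*}
D\,x_-^TBw\le D\sqrt{2\phi}\,R/\|r\|\lesssim(\vartheta_-+\vartheta)W,\qquad\Delta\,d^TBd\le\vartheta W,\\
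G\tau(2tp+R)\le2G\tau q\le4G\tau\Delta\phi\le4\vartheta R\lesssim\vartheta W.
\end{gather*}
The remaining term is $\Delta(1-t)x^TBd\le\Delta(1-t)\sqrt\phi\,\|d\|$. If $t=\beta$, it is at most $\vartheta\gamma\|r\|\|d\|\lesssim\vartheta W$. If $t<\beta$, it is at most $u\Delta\phi=uF_+$. In both cases
\[
(1-u)W_+\le\big(\beta+C(\vartheta_-+\vartheta)\big)W.
\]
Since $\beta\ge1/2$, multiplying these inequalities gives $W_l\lesssim\beta^{l-i_1}W_{i_1}$. But $W_{i_1}\le2\|x_{i_1}\|^2\le2\|x_l\|^2$, while $W_l\gtrsim\|r_l\|^2\ge\nu^2\|x_l\|^2/(2\chi)$. Hence $\beta^{l-i_1}\gtrsim\nu^2/\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pencil}]
The algorithm can stop below $\lambda_2$ only at $\lambda_1$, so we consider only indices with $\rho_k>0$. Let $\Theta=2\chi\kappa/\eta\ge2$ and $\Lambda=\log(\Theta/\delta)$. Let $\epsilon=\Theta^{-C_1}$, where $C_1$ is a large absolute constant. We write $P$ for a power of $\Theta$ whose exponent is an absolute constant independent of $C_1$. The exponent may change from line to line, and $C_1$ is chosen so that every product $P\epsilon$ below is small.

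\emph{Reaching $\rho\le\epsilon^2$.} Let $i\ge j$ with $\rho_i>\epsilon^2$, and take $\nu^2=\rho_i(G-\rho_i)/(6\chi)$. Then $\nu\le G/\sqrt\chi$ and $\log(2\chi/\nu)\lesssim\Lambda$. As long as $\rho_i-\rho_k\le c\nu^2/G$, we have $\rho_k\ge\rho_i/2$, so Lemma \ref{lem:temple} gives $\|r_k\|^2\ge\nu^2\phi_k$. By Lemma \ref{lem:progress}, $\rho$ drops by more than $c\nu^2/G$ within $C\Lambda/\gamma$ steps. This divides $\rho/(G-\rho)$ by at least
\[
1+\frac{c\nu^2}{G}\Big(\frac1{\rho_i}+\frac1{G-\rho_i}\Big)=1+\frac c{6\chi}.
\]
The ratio $\rho/(G-\rho)$ is at least $\rho$ and starts below $1/\delta$. So $C\chi\Lambda$ repetitions, taking $C\chi\Lambda^2/\gamma$ steps, give $\rho\le\epsilon^2$.

\emph{The remaining steps are small.} From then on $\|r\|^2\ge\rho\phi/P$ by Lemma \ref{lem:temple}. Hence $\Delta\le\rho<\|r\|/\sqrt\phi$, and all steps are regular. By \eqref{eq:omega},
\[
\sum_k\frac{\|w_k\|}{\|x_{k+1}\|}\le P\sum_k\frac{\rho_k-\rho_{k+1}}{\sqrt{\rho_k}}\le P\epsilon.
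\]
After $C\Lambda/\gamma$ more steps, the recurrence in \eqref{eq:omega} therefore gives an index $k_1$ such that
\begin{equation}\label{eq:small}
\omega_k\le P\epsilon\quad(k\ge k_1),\qquad\sum_{k\ge k_1}g_k\le P\epsilon,\qquad\text{where }g=(1-t)\omega+\frac{\|w\|}{\|x_+\|}.
\end{equation}
In particular, $\|x_{k+1}\|\le2\|x_{k-1}\|$ for $k\ge k_1$.

\emph{The energy controls the error.} Let $k\ge k_1$ and $Q=x^TAx=\rho\phi$. We have $\|Ax\|\le\sqrt Q$ and $\|\rho Bx\|\le\epsilon\sqrt Q$, and likewise at index $k-1$. So $r^Tr_-\le0$ implies $x^TA^2x_-\le3\epsilon\sqrt{QQ_-}$. Let $\tau_*=2/(\mu+\|A\|)\le P$. On the range of $A$, the matrix $I-\tau_*A$ has norm $(\kappa-1)/(\kappa+1)$. Therefore
\[
x^TAx_-=x^TA(I-\tau_*A)x_-+\tau_*x^TA^2x_-\le\Big(\frac{\kappa-1}{\kappa+1}+P\epsilon\Big)\sqrt{QQ_-}.
\]
On the other hand,
\[
\beta E=Q+\beta Q_--(1+\beta)x^TAx_-,\qquad\frac{2\sqrt\beta}{1+\beta}=\frac{\hat\kappa-1}{\hat\kappa+1}\ge\frac{\kappa-1}{\kappa+1}+\frac\eta{2\kappa}.
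\]
Using $2\sqrt{\beta QQ_-}\le Q+\beta Q_-$ and Lemma \ref{lem:temple}, we conclude that
\begin{equation}\label{eq:pos}
E\ge\frac\eta{4\kappa}(Q+\beta Q_-)\ge\frac{\rho_-\|x_+\|^2}{P}.
\end{equation}

\emph{The energy decays like $\beta^k$.} By \eqref{eq:E} and \eqref{eq:pos},
\[
E_+\le tE+Cg\,\rho_-\|x_+\|^2\le\beta(1+Pg)E.
\]
With \eqref{eq:small}, this gives $E_k\le2\beta^{k-k_1}E_{k_1}\le C\beta^{k-k_1}\epsilon^2\|x_{k_1}\|^2$. Since $\|x_k\|$ is nondecreasing for $k\ge k_1$, \eqref{eq:pos} yields $\rho_k\le P\epsilon^2\beta^{k-k_1}\le G\beta^{k-k_1}$. For $j\le k<k_1$ the last bound holds because $\rho_k<G$. Finally, $k_1-j\lesssim\chi\Lambda^2/\gamma\lesssim\chi\sqrt{\hat\kappa}\,\Lambda^2$.
\end{proof}

\section{Analysis of convergence for arbitrary initial iterates}

We now take $B=T=I$ and make no assumption on $\rho_0$.

\begin{theorem}\label{thm:global}
Let $A$ be symmetric, $B=T=I$, and $\beta\in[1/2,1]$. Suppose $x_0$ makes an angle $\theta_0<\pi/2$ with the eigenspace of $\lambda_1$. For every $\varepsilon\in(0,1)$, Algorithm \ref{alg} satisfies $\rho_k-\lambda_1\le\varepsilon(\lambda_{\max}-\lambda_1)$ whenever
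\[
k\ge C\left(\frac1{\sqrt\varepsilon}+\frac{1-\beta}{\varepsilon}\right)\log\frac2{\varepsilon\cos\theta_0},
\]
where $C$ is an absolute constant.
\end{theorem}

For $\beta=1$ this is the gap-free Lanczos bound (see \cite{KW} and \cite[Theorem 2]{HMWW}), up to the constant and the $\varepsilon$ inside the logarithm. For Gaussian $x_0$, $\cos\theta_0$ is at least a constant multiple of $n^{-1/2}$ with any prescribed probability below one, and the count becomes $O(\varepsilon^{-1/2}\log(n/\varepsilon))$.

Above $\lambda_2$ there is no residual bound like Lemma \ref{lem:temple}, because the iterate may be close to an interior eigenvector. We instead compare the growth of different eigenmodes, in the spirit of \cite{PS,BP}. We show that the modes near $\rho_k$ are soon overtaken, after which the residual is large.

\subsection{Comparing the eigenmodes}

Here $\phi=\|x\|^2$ and all steps are regular. Take $\|x_0\|=1$, and let $v$ be a unit vector in $\ker A$ with $v^Tx_0=\cos\theta_0$. Set $\xi=v^Tx$, $e=v^Td$, and $s=\tau\rho$. Then
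\[
e_+=te+s\xi,\qquad\xi_+=\xi+e_+.
\]
Thus $\xi$ is nondecreasing, and $\|r\|\ge\rho\xi$ shows that the algorithm stops only at $\rho=0$. Since $\tau_0>0$ and $(t,\tau)\ne(0,0)$, we have $0<e_k<\xi_k$ for $k\ge1$. Define
\[
\alpha=e_+/\xi_+,\qquad b=s\xi/e_+,\qquad\psi=\min(\alpha,b).
\]
These numbers lie in $[0,1]$, and $\xi_+\le(2+s)\xi$ gives
\begin{equation}\label{eq:ab}
\psi\ge\alpha b\ge s/(2+s).
\end{equation}
Since $a\le\phi$, \eqref{eq:pq} and \eqref{eq:norms} give
\begin{equation}\label{eq:std}
p\le\Delta_-\phi,\qquad R\le2\Delta\phi,\qquad\|w\|^2\le2\tau\Delta\phi\le2s\phi,\qquad\phi_+\le8(1+s)\phi.
\end{equation}

\begin{lemma}\label{lem:modes}
Let $0<\zeta\le1$, and let $\Pi$ be a spectral projector of $A$ for eigenvalues $\lambda$ with $|1-\lambda/\rho_k|\le\zeta^2$. Let
\[
H_i=\max\left(\frac{\|\Pi x_i\|}{\xi_i},\frac{\|\Pi d_i\|}{\zeta e_i}\right),
\]
omitting the second entry when $i=0$. Then $H_{k+1}\le(1-(1-\zeta)\psi_k)H_k$ and $H_k\le1/(\zeta\xi_0)$. Moreover, for every $k$ and every finite set $J$ of indices,
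\begin{equation}\label{eq:S}
\phi_k\le2\xi_k^2/\xi_0^2,\qquad\sum_{i\in J}\log(1+s_i)\lesssim\log\frac1{\xi_0}+\sum_{i\in J}\psi_i.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from
\begin{align*}
\|\Pi d_+\|&\le t\|\Pi d\|+s\zeta^2\|\Pi x\|\le\zeta H(te+\zeta s\xi)=\zeta He_+\big(1-(1-\zeta)b\big),\\
\|\Pi x_+\|&\le H\xi+\zeta He_+=H\xi_+\big(1-(1-\zeta)\alpha\big).
\end{align*}
Let $N_k$ be the value of $H_k$ for $\zeta=1$ and the projector for $[0,2\rho_k]$. These intervals shrink, so $N_k$ is nonincreasing and $1\le N_k\le1/\xi_0$. This gives $H_k\le N_k/\zeta\le1/(\zeta\xi_0)$. By Markov's inequality, eigenvalues above $2\rho_k$ carry at most half of $\phi_k$. Hence $\phi_k\le2N_k^2\xi_k^2$, which proves the first part of \eqref{eq:S}.

By this bound and \eqref{eq:std}, $N_+\le\|x_+\|/e_+\le4N\sqrt{1+s}/s$ when $s>0$. For $s\ge10^4$, this is at most $N(1+s)^{-1/4}$. Such indices therefore contribute at most $4\log(1/\xi_0)$ to the sum in \eqref{eq:S}. For $s<10^4$, \eqref{eq:ab} gives $\log(1+s)\lesssim\psi$.
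\end{proof}

\subsection{Counting the steps at one level}

Fix $f\in(0,1]$ and let $\Lambda=\log(2/(f\xi_0))$. A \emph{run} is a finite set $J$ of consecutive indices $k\ge1$ with $\rho_{k-1}\le f$ and $\rho_{k+1}\ge3f/4$. Set
\[
\sigma=f\tau,\qquad W=\max(E,0)+f\|d\|^2,\qquad X=\sigma(p+R)/W.
\]
On a run, $s\le\sigma\le4s/3$ and $\sum_JD_k\le f/2$. Since $a\ge0$, we have $E\ge F$, so Lemma \ref{lem:res} applies to this $W$. We use the three sums
\[
S=\sum_{k\in J}\log(1+s_k),\qquad V=\sum_{k\in J}\min(\sqrt{s_k},1),\qquad Z=\sum_{k\in J}\log(1+X_k).
\]

\begin{lemma}\label{lem:run}
Every run satisfies
\begin{gather}
|J|\lesssim1+S+V/\sqrt f,\label{eq:run1}\\
\gamma|J|+\sum_{k\in J}(\alpha_k+b_k)\lesssim\Lambda+S+Z,\label{eq:run2}\\
Z\lesssim S+V+\gamma|J|.\label{eq:run3}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:norms} and \eqref{eq:std},
\[
\omega_++\tfrac12\omega_+^3\le\frac{\omega_+}{\sqrt{1-\omega_+^2}}\le\frac{\|d_+\|}{\|x\|}\le t\omega+\sqrt{2\tau\Delta}\le t\omega+\sigma+\Delta/f.
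\]
The left side is below $2$, so we may replace $\sigma$ by $\min(\sigma,2)$. Summing gives
\begin{equation}\label{eq:sumomega}
\sum_{k\in J}\big((1-t_k)\omega_k+\omega_{k+1}^3\big)\lesssim1+S.
\end{equation}

\emph{Proof of \eqref{eq:run1}.} Call a step \emph{full} if $\tau\ge1/20$. Suppose step $k$ is not full and $\omega,\omega_+\le1/21$. Then $\|d\|\le\|x_-\|/20$ and $\|d_+\|\le\|x\|/20$. By \eqref{eq:dr},
\[
r_+=(1+t)r-tr_-+z,\qquad z=-\tau(A-\rho I)r+\Delta x_+-t\Delta_-x_-.
\]
By \eqref{eq:pq}, $\Delta\|x\|^2\le p_++q\le(\|r_+\|+\|r\|)\|d_+\|$, and the same holds one step earlier. With $K=\max(\|r_+\|,t\|r_-\|)$, it follows that $\|z\|\le(4\|r\|+3K)/20$. Since $r^Tr_\pm\le0$, multiplying the identity for $r_+$ by $r^T$ gives $\|r\|\le\|z\|$. Therefore
\[
\|r\|\le\|z\|\le\tfrac3{16}K,\qquad\big|\,\|r_+\|-t\|r_-\|\,\big|\le3\|z\|\le\tfrac9{16}K.
\]
So $\|r_+\|$ and $\|r_-\|$ are both at least $7K/16>\|r\|$. This cannot happen at two consecutive indices. By \eqref{eq:sumomega}, at most $C(1+S)$ indices of $J$ have $\max(\omega,\omega_+)>1/21$. Hence
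\begin{equation}\label{eq:full}
|J|\lesssim1+S+\#\{\text{full steps in }J\}.
\end{equation}
A full step has $s\ge3f/80$, which gives \eqref{eq:run1}.

\emph{Proof of \eqref{eq:run2}.} Let $m=(1-(1-t)a/\phi)^{-1}$. Since $\phi-a=x^Tx_-\ge\phi_-$, we have $1\le m\le\phi/\phi_-\le8(1+s_-)$. Therefore
\[
m=1+m(1-t)a/\phi\le\big(1+8(1-t)\omega\big)(1+s_-).
\]
Let $\hat m=m(1+12\sigma)$. By \eqref{eq:sumomega}, and by \eqref{eq:S} for the index preceding $J$,
\begin{equation}\label{eq:m}
\sum_{k\in J}\log\hat m_k\lesssim\Lambda+S.
\end{equation}

For $B=I$, the last term of \eqref{eq:E} equals $D\tau p+\rho_+\tau(2tp+R)/\beta$. The term $(1-t/\beta)\Delta a$ vanishes if $t=\beta$. If $t<\beta$, it is at most $(1-t)(a/\phi)E_+$, because $E_+\ge F_+=\Delta\phi$. Together with \eqref{eq:norms}, this gives
\begin{equation}\label{eq:W}
W_+\le m\big(tW+\max(\sigma-1+t/\beta,0)\,p+6\sigma tp+3\sigma R\big).
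\end{equation}
We claim that there is a number $\tilde t$ with
\begin{equation}\label{eq:claim}
W_+\le\tilde t\,\hat m^9(1+8X)W,\qquad\tilde t\le\beta,\qquad\tilde t\,\frac{\xi e}{\xi_+e_+}\le\exp(-\alpha-b).
\end{equation}

Suppose first that $m\sigma\le1/12$. The maximum in \eqref{eq:W} is then at most $\sigma t/\beta\le2\sigma t$. If $t=\beta$, then $3\sigma R\le6t\sigma R$. If $t<\beta$, then $R\le2\Delta\phi\le2W_+$. In both cases $(1-6m\sigma)W_+\le mt(1+8X)W$, and $(1-6m\sigma)^{-1}\le\hat m$. So \eqref{eq:claim} holds with $\tilde t=t$, since $t\xi e/(\xi_+e_+)=(1-\alpha)(1-b)$.

Suppose next that $m\sigma>1/12$. Then \eqref{eq:W} gives $W_+\le m(1+7X)W$. Take $\tilde t=\min(s,1)/8$. We have $\hat m>2$ and $m\min(s,1)\ge1/16$, so $\tilde t\,\hat m^8\ge1$. Also $e/e_+\le1/s$ and $1/8<\exp(-2)$. So \eqref{eq:claim} holds again.

At every index of $J$, and at the index following $J$,
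\begin{equation}\label{eq:range}
f^3\lesssim W/\xi^2\lesssim1/\xi_0^2.
\end{equation}
The lower bound follows from Lemma \ref{lem:res} and $\|r\|\ge\rho\xi$. The upper bound follows from $W\le3\phi$ and \eqref{eq:S}. Multiply \eqref{eq:claim} over $J$, using $\tilde t\le\beta$, \eqref{eq:m}, \eqref{eq:range}, and the monotonicity of $\xi$. This gives $\gamma|J|\lesssim\Lambda+S+Z$.

Now let $i$ be the first full step in $J$. By \eqref{eq:full}, there are at most $C(1+S)$ indices of $J$ up to $i$, or in all of $J$ if no step is full. Each contributes at most $2$ to $\sum(\alpha+b)$. Over the later indices we multiply \eqref{eq:claim} in the form
\[
\frac{W_+}{\xi_+e_+}\le\exp(-\alpha-b)\,\hat m^9(1+8X)\,\frac W{\xi e}.
\]
By \eqref{eq:ab}, $e_{i+1}/\xi_{i+1}=\alpha_i\gtrsim f$. So \eqref{eq:range} shows that $W/(\xi e)$ starts below $C/(f\xi_0^2)$ and ends above $f^3/C$. This proves \eqref{eq:run2}.

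\emph{Proof of \eqref{eq:run3}.} Let $y=\sqrt{\sigma R/W}$. Then $\sigma p\le f\tau\|r\|\|d\|\le yW$, so $1+X\le(1+y)^2$. By Lemma \ref{lem:res},
\[
y^2\le8(1+\sigma)\,\sigma(2W+\gamma p)/W\le8(1+\sigma)(2\sigma+\gamma y).
\]
Hence $y\le8(1+\sigma)(\min(\sqrt\sigma,1)+\gamma)$, and $\log(1+X)\lesssim\log(1+s)+\min(\sqrt s,1)+\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:global}]
We show that every run satisfies
\begin{equation}\label{eq:length}
|J|\lesssim\Lambda\big(f^{-1/2}+\gamma/f\big).
\end{equation}
Let $J_1$ be the shortest initial segment of $J$ with $\sum\psi_k\ge8\Lambda$, or $J_1=J$ if there is none. Let $J_2$ be the rest of $J$.

On $J_1$ we have $\sum\psi_k\lesssim\Lambda$, so $S\lesssim\Lambda$ by \eqref{eq:S}. By \eqref{eq:ab}, $\min(\sqrt s,1)\lesssim\sqrt{\alpha b}\le\sqrt{\psi(\alpha+b)}$. The Cauchy-Schwarz inequality, \eqref{eq:run2}, and \eqref{eq:run3} give
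\[
V^2\lesssim\Lambda\sum_{J_1}(\alpha_k+b_k)\lesssim\Lambda(\Lambda+V+\gamma|J_1|).
\]
Thus $V\lesssim\Lambda+\sqrt{\Lambda\gamma|J_1|}$. By \eqref{eq:run1}, $|J_1|\lesssim\Lambda/\sqrt f+\sqrt{\Lambda\gamma|J_1|/f}$, which implies \eqref{eq:length} for $J_1$.

Next apply Lemma \ref{lem:modes} along $J$, with $\zeta^2=1/2$ and the projector $\Pi$ for $[f/2,9f/8]$. For $k\in J_2$ it gives
\[
\|\Pi x_k\|\le\frac{\sqrt2}{\xi_0}\exp(-2\Lambda)\,\xi_k\le\tfrac12\|x_k\|.
\]
Eigenvalues outside that interval are at distance at least $f/8$ from $\rho_k$. So on $J_2$ we have $\|r\|^2\ge f^2\phi/100$, and hence $f^2\tau\phi\le100R$. By \eqref{eq:std} and Lemma \ref{lem:res},
\[
\sigma\le200\Delta/f\le50,\qquad\sigma(p+R)\le2Df\tau\phi\le200(D/f)R\lesssim(D/f)(1+\gamma^2/f)W.
\]
Hence $S\lesssim1$ and $Z\lesssim1+\gamma^2/f$ on $J_2$. If $\gamma^2\le f$, then \eqref{eq:run2} gives $V\lesssim\sum(\alpha+b)\lesssim\Lambda$, and \eqref{eq:run1} gives $|J_2|\lesssim\Lambda/\sqrt f$. If $\gamma^2>f$, then \eqref{eq:run2} gives $|J_2|\lesssim\Lambda/\gamma+\gamma/f$. This proves \eqref{eq:length}.

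The indices with $\rho_k\in(3f/4,f]$ are consecutive, and any finite stretch of them becomes a run when its two ends are removed. Their number therefore obeys the bound \eqref{eq:length}. Summing over the levels $f=(3/4)^i>\varepsilon$, $i\ge0$, and using $\gamma\le2(1-\beta)$ bounds the number of indices with $\rho_k>\varepsilon$ as claimed.
\end{proof}

Because Theorem \ref{thm:pencil} can be applied from any step $j$, the two theorems combine without a restart.

\begin{corollary}\label{cor}
Let $B=T=I$ and $\theta_0<\pi/2$, and let $\hat\kappa$, $\beta$, and $\eta$ be as in Theorem \ref{thm:pencil}. Then for all $k\ge0$,
\[
\rho_k-\lambda_1\le(\lambda_{\max}-\lambda_1)\,\beta^{\,k-k_0},\qquad k_0=C\sqrt{\hat\kappa}\left(\log\frac1{\cos\theta_0}+\log^2\frac{2\kappa}\eta\right).
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:global} with $\varepsilon=1/(2\kappa)$. Since $1-\beta\le6/\sqrt\kappa$, we reach $\rho_j\le(\lambda_1+\lambda_2)/2$ at some $j\lesssim\sqrt\kappa\log(2\kappa/\cos\theta_0)$. Then apply Theorem \ref{thm:pencil} with $\chi=1$ and $\delta\ge1/2$. For $k\le j$ the bound is trivial.
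\end{proof}

\subsection{Example}

The experiment of \cite[Section 2.3.1]{BP} uses $A=\operatorname{diag}(0.1,0.2,\dots,50)$ and $B=T=I$, so $\kappa=499$. Corollary \ref{cor} applies to every $\beta<1$ that exceeds
\[
\left(\frac{\sqrt{499}-1}{\sqrt{499}+1}\right)^2\approx0.836.
\]
The best fixed parameter reported there is about $0.84$. In the corollary, shrinking the first entry of $x_0$ adds a logarithmic delay and leaves the guaranteed factor unchanged, which agrees with the reported insensitivity to the initial iterate. This is only a comparison, since our theorems concern Algorithm \ref{alg} and not the fixed $\beta$ method.

\section{Conclusion}

Bounding the implicit momentum of LOPCG makes its acceleration provable far from the solution. For general pencils and preconditioners, a bound $\beta\in[1/2,1)$ above the conjugate gradient factor is itself a guaranteed convergence factor, after an explicit delay, from every iterate below $\lambda_2$. For the standard problem without preconditioning, the bound $\beta=1$ gives a gap-free estimate of Lanczos type from every initial iterate not orthogonal to the lowest eigenspace.

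The results do not cover LOPCG without the safeguard, block methods, higher Krylov degree, or rounding errors. We have not optimized the absolute constants or tested the method numerically. Two natural questions are whether the factor $\chi$ in the delay can be removed, and whether Theorem \ref{thm:global} extends to general pencils with a random initial iterate.

\end{document}
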